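\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
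\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Inf}{Inf}

\title{Beating a Random Sketch is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning-based sketching, a matrix $S$ with $m$ rows is fitted to training
data so that the row space of $SA$ contains a good rank-$k$ approximation of a
typical input $A$. We determine how well this can be done in polynomial time.
A Gaussian sketch ignores the data and achieves the approximation factor
$1+k/(m-k-1)$ in expectation. We prove that achieving any smaller factor is
NP-hard. This holds even if the learner may output a dense matrix, and even if
some CountSketch with $k+1$ rows is exact on every training matrix. The Gaussian
error is in fact the threshold for every prescribed list of singular values,
and the same factor is the threshold for least squares regression. For learners
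that must output a CountSketch, we show that it is NP-hard to choose positions
that beat the birthday bound, so $\Omega(k^2+k/\eps)$ rows are needed even when
$2k+1$ rows suffice. Finally, we give a semidefinite program that learns a
sketch with a data-dependent error bound, and we show that this bound is
optimal at each of its values.
\end{abstract}

\section{Introduction}
Indyk, Vakilian and Yuan~\cite{IVY} proposed to learn the sketch matrix in the
standard sketching algorithm for low rank approximation (LRA). That algorithm
multiplies its input $A\in\R^{n\times d}$ by a matrix $S$ with $m\ll n$ rows,
and returns the best rank-$k$ approximation of $A$ inside the row space of
$SA$. Classically $S$ is random. When the inputs share a distribution, one can
fit $S$ to samples instead. In~\cite{IVY} the values of a CountSketch are
trained by gradient descent. Liu, Liu, Vakilian, Wan and Woodruff~\cite{LLVWW}
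added a greedy search for the positions of its non-zero entries, and faster
methods followed in~\cite{LLLVW}. On real data these sketches have much smaller
error than random ones.

The number of samples needed for this task is fairly well
understood~\cite{BIW,SO}. Much less is known about the time needed. The
existing guarantees for efficient training cover special cases, such as
sketches with one row~\cite{IVY}, spiked and Zipfian models with almost
orthogonal rows~\cite{LLVWW}, and inputs with similar ridge leverage
scores~\cite{LLLVW}. Bartlett, Indyk and Wagner~\cite[Section 2.3]{BIW} left it
as an open problem whether the training loss can be minimized efficiently.

The possible gain is large. Suppose that the top $k$ left singular vectors of
every input are the same $k$ coordinate vectors. A CountSketch that gives each
of these coordinates its own bucket, and puts all others in one more bucket, is
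exact with $k+1$ rows. A random CountSketch needs $\Omega(k^2)$ rows just to
separate the $k$ coordinates, and even a Gaussian sketch can need
$\Omega(k/\eps)$ rows for a $(1+\eps)$-approximation. In this example the good
sketch is easy to see. In general, if an excellent sketch exists, can we
efficiently find one that is at least slightly better than random?

\paragraph{Our Results.}
We show that the answer is no, unless $\mathrm P=\mathrm{NP}$.
\begin{itemize}[leftmargin=*]
\item \textbf{The approximation threshold}
(Section~\ref{sec:dense}). Suppose that a CountSketch with $k+1$ rows is exact
on the whole training set. For every $m$ and every list of singular values, it
is NP-hard to find any sketch with $m$ rows that beats a Gaussian sketch by a
fixed margin. Consequently, the best approximation factor for the training
problem is exactly $1+k/(m-k-1)$ when $m\ge k+2$, and no constant factor is
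possible when $m\in\{k,k+1\}$. The threshold is the same for regression. Under
a standard quasi-polynomial assumption, it persists for $m$ as large as
$2^{(\log n)^{0.99}}$.
\item \textbf{Positions} (Section~\ref{sec:positions}). It is NP-hard to choose
the positions of a CountSketch so that they separate the $k$ important rows of
an input more often than random positions do. Thus an efficient learner cannot
improve on the classical bound of $O(k^2+k/\eps)$ rows, even when $2k+1$ rows
are exact on all but a $2/k$ fraction of the inputs.
\item \textbf{An optimal data-dependent guarantee} (Section~\ref{sec:sdp}). A
semidefinite program assigns to each training set a value between $0$ and
$k/(m-k-1)$, and yields a sketch whose expected relative error is at most that
value. For each value, a better guarantee is NP-hard.
\end{itemize}
The first result comes from a general way to hide a CountSketch
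(Section~\ref{sec:hide}). We turn a Boolean formula into a distribution of
subspaces. If the formula is satisfiable, one CountSketch hashes a basis of
every subspace in a prescribed way. If not, every sketch with $m$ rows acts on
the subspaces almost like a Gaussian matrix.

\paragraph{Additional Related Work.}
The Gaussian bound is due to Halko, Martinsson and Tropp~\cite{HMT}. Epperly
and Webber~\cite{EW} recently found the exact minimax errors of
\emph{oblivious} sketches for LRA and regression. Such lower bounds say nothing
about a distribution for which an exact sketch exists. Ours apply to every
efficient learner on such distributions. We know of no earlier hardness result
for learning a sketch for LRA.

A problem for which beating a random solution is NP-hard is called
approximation resistant, following H{\aa}stad~\cite{Has}. Using a central limit
theorem to tell coordinate vectors from well-spread ones is a known method in
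this area; see Khot and Saket~\cite{KS} and~\cite{GRSW,BRS}. Those reductions
start from smooth Label Cover. We work directly with parallel repetition, which
gives exactly orthonormal inputs and needs only logarithmically many
repetitions. The reduction for positions combines the pairwise independence
method of Austrin and Mossel~\cite{AM} with a coloring test for 2-to-1 games in
the style of~\cite{DMR}. Pairwise independence was applied to other hypergraph
coloring problems in~\cite{BGL}. Gaussian sketches with a general covariance
were analyzed by Boull\'e and Townsend~\cite{BT}, and one term of our
semidefinite program is a weighted part of the surrogate loss of~\cite{IWW}.

\section{Preliminaries}
\paragraph{Notation.}
We write $[A]_k$ for a best rank-$k$ approximation of $A$, $A^\dagger$ for the
pseudo-inverse, and $\row(A)$ for the row space. The matrix $U_k$ holds the top
$k$ left singular vectors of $A$. Unmarked norms are Euclidean or spectral. A
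\emph{Gaussian matrix} has independent $N(0,1)$ entries. For $m\ge k+2$ we put
\[
\rho=\frac{k}{m-k-1}.
\]

\paragraph{CountSketch.}
A CountSketch with $m$ rows is given by positions $p\in[m]^n$ and values
$v\in\R^n$. Its $i$-th column is $v_ie_{p(i)}$. In the classical CountSketch the
positions are uniformly random and the values are random signs.

\paragraph{Problem Definitions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Low rank approximation.} Let $\opt(A)=\norm{A-[A]_k}_F^2$, which
we assume is positive. Define
\[
\cost(S,A)=\min_{\substack{\rank\hat A\le k\\ \row(\hat A)\subseteq\row(SA)}}
\norm{A-\hat A}_F^2,\qquad \err(S,A)=\frac{\cost(S,A)}{\opt(A)}-1 .
\]
\item \textbf{Regression.} For a matrix $A$ with $k$ independent columns and a
vector $b$, the sketched solution is $\hat x=(SA)^\dagger Sb$. Its cost is
$\norm{A\hat x-b}^2$.
\end{itemize}
If $P$ is the orthogonal projector onto $\row(SA)$, the Pythagorean theorem gives
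\begin{equation}\label{eq:cost}
\cost(S,A)=\norm{A}_F^2-\norm{[AP]_k}_F^2 .
\end{equation}
Hence $\err(S,U\Sigma)=\err(SU,\Sigma)$ whenever $U$ has orthonormal columns.
Enlarging $\row(S)$ never increases the error. If $SU_k$ has rank $k$, the
choice $\hat A=U_k(SU_k)^\dagger SA$ gives
\begin{equation}\label{eq:struct}
\cost(S,A)\le\opt(A)+\norm{(SU_k)^\dagger S(A-[A]_k)}_F^2 .
\end{equation}
For $\Sigma=\diag(\sigma_1,\dots,\sigma_d)$ and an $m\times d$ Gaussian matrix
$G$, let
\[
g_m(\Sigma)=\E\,\err(G,\Sigma).
\]
By rotation invariance, this is the expected error of a Gaussian sketch on any
matrix with these singular values. It is at most $\rho$; this also follows from
Theorem~\ref{thm:sdp} below.

\paragraph{The Learning Problem.}
A training set $\Tr$ is a list of rational $n\times d$ matrices, and
$\E_{A\in\Tr}$ is the average over the list. The \emph{training problem} is to
minimize $\E_{A\in\Tr}\cost(S,A)$ over $S\in\R^{m\times n}$. In each of our hard
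instances all matrices have the same singular values, so it does not matter
whether one averages the cost, the error, or the normalized loss of~\cite{BIW}.
We say that two cases, Yes and No, are NP-hard to distinguish if a
polynomial-time reduction maps satisfiable formulas to the first and
unsatisfiable formulas to the second.

\begin{remark}
Our $\cost$ is the loss of~\cite{IVY} and the proxy objective of~\cite{LLVWW}.
It is a lower bound on the cost of the faster two-sided algorithm used
in~\cite{LLVWW}, whose output also has its rows in $\row(SA)$. Hardness for
training sets implies hardness of learning from samples, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$: run the learner on the uniform distribution
over $\Tr$ and evaluate its output.
\end{remark}

\section{High-Level Description of Our Approach}
We now state the results and outline the reductions. The appendices contain
the remaining proofs in full.

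\subsection{Hardness of Learning Any Sketch}\label{sec:dense}
\begin{theorem}\label{thm:main}
Fix integers $1\le k<m<d$, rational numbers
$\sigma_1\ge\dots\ge\sigma_d>0$, and $\eta>0$. For training sets in which every
matrix has singular values $\sigma_1,\dots,\sigma_d$, the following cases are
NP-hard to distinguish.
\begin{itemize}[leftmargin=1.2cm]
\item[\emph{Yes:}] Some CountSketch $S^*$ with $k+1$ rows and values $\pm1$ has
$\err(S^*,A)=0$ for every $A\in\Tr$.
\item[\emph{No:}] Every $S\in\R^{m\times n}$ has
$\E_{A\in\Tr}\err(S,A)\ge g_m(\Sigma)-\eta$.
\end{itemize}
\end{theorem}

The No case places no restriction on the sparsity, the size of the entries, or
the conditioning of $S$. Taking $k$ large singular values and a long flat tail
gives the exact threshold.

\begin{corollary}\label{cor:threshold}
Fix $m\ge k\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $m\ge k+2$, a Gaussian sketch approximates the training problem within
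the factor $1+\rho$ in expectation, and every smaller constant factor is NP-hard.
\item If $m\in\{k,k+1\}$, every constant factor is NP-hard.
\item Part (a) also holds for regression with $k$ variables.
\end{enumerate}
In (a) and (c), hardness holds under the promise that a CountSketch with $k+1$
rows is exact on every training input.
\end{corollary}

\begin{remark}\label{rem:stages}
The method of~\cite{LLVWW} first learns positions and then values. Each stage is
hard on its own. Our reduction knows the positions of $S^*$, so
Theorem~\ref{thm:main} holds even if the learner is told the right positions.
Conversely, replace each $A$ by
$\left(\begin{smallmatrix}A\\-A\end{smallmatrix}\right)$. A sketch $(S_1\ S_2)$
now has the error that $S_1-S_2$ had before, so the No case is preserved. Write
$S^*=S_+-S_-$ in terms of its positive and negative parts. Then
$\left(\begin{smallmatrix}S_+&S_-\\S_-&S_+\end{smallmatrix}\right)$ is an exact
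CountSketch with $2k+2$ rows. All its values equal $1$, so only its positions
are unknown.
\end{remark}

The parameters need not be constants.

\begin{corollary}\label{cor:growing}
Fix $\alpha\in(0,1)$ and let $N=2^{(\log n)^{1-\alpha}}$. Let $k(n)$ and $m(n)$
be computable in time $n^{O(1)}$, with $k+2\le m\le N$. Consider distributions
of matrices with $n$ rows on which some CountSketch with $k+1$ rows is exact.
Suppose that a polynomial-time learner, given samples from any such
distribution, returns with probability $2/3$ a sketch with $m$ rows and expected
error at most $(1-1/N)\rho$. Then NP has randomized quasi-polynomial-time
algorithms.
\end{corollary}

\subsection{Hiding a CountSketch}\label{sec:hide}
The results above follow from the next theorem, which involves no particular
loss function.

\begin{theorem}\label{thm:hide}
Let $m\ge1$, $m_0\le d$, $p:[d]\to\Z_{m_0}$ and $\delta\in(0,1/2)$. From a
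Boolean formula of size $s$ one can construct a distribution of rational
$n\times d$ matrices $U$ with orthonormal columns, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the formula is satisfiable, there is a CountSketch $S^*$ with $m_0$ rows
and values $\pm1$ such that, for every $U$ in the support, some
$c\in\Z_{m_0}$ satisfies
\[
S^*Ue_j=\pm e_{c+p(j)}\qquad\text{for all }j\in[d].
\]
The positions of $S^*$ are known to the reduction.
\item If the formula is unsatisfiable, then for every $S\in\R^{m\times n}$ one
can couple $U$ with random matrices $M\in\R^{m\times m}$ and
$Y,G\in\R^{m\times d}$ so that $G$ is Gaussian and independent of $M$, and
\[
SU=MY,\qquad \E\norm{Y-G}_F\le\delta .
\]
\end{enumerate}
The dimension $n$ and the time to draw a sample are $s^{O(\log(md/\delta))}$.
For fixed $m,d,\delta$, the distribution is uniform on a list that can be
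computed in polynomial time.
\end{theorem}

\emph{Proof outline:} To each tuple $Q$ of $r$ clauses we attach a set of
coordinates and a Hadamard basis $\{h_{Q,a}\}$ of that set. The labels $a$
describe ways to satisfy the clauses in $Q$. Tuples that share variables share
coordinates. A satisfying assignment gives a sign vector whose restriction to
each of these sets is a multiple of one basis vector.

If the formula is unsatisfiable, we show that every subspace of dimension $D$
has average coherence at most $D\,2^{-\Omega(r)}$ with respect to these bases.
For this we cover each coordinate set by random subcubes. A prover who sees
only a subcube answers by leverage score sampling, and parallel repetition
bounds the chance of success. Leverage scores do not depend on the basis chosen
for the subspace, which is why we need no assumption on $S$.

Finally, each column of $U$ is a signed sum over all labels $a$, in which each
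label uses an independently shifted copy of the pattern $p$. The sketch $S^*$
sees one term of the sum and so recovers $p$. When the coherence is small, a
sketch sees many small independent terms, and their sum is nearly Gaussian.
The details are in Appendix~\ref{app:hide}.

\subsection{Hardness of Location Optimization}\label{sec:positions}
A sketch that must be a CountSketch faces a second obstacle, namely collisions
between important rows.

\begin{theorem}\label{thm:birthday}
Fix integers $k\ge3$, $m\ge1$, $L\ge2$, and $\eta>0$. The following cases are
NP-hard to distinguish.
\begin{itemize}[leftmargin=1.2cm]
\item[\emph{Yes:}] Some CountSketch with $2k+1$ rows and all values equal to $1$
has error $0$ on at least a $1-2/k$ fraction of $\Tr$.
\item[\emph{No:}] Every CountSketch $S$ with $m$ rows and arbitrary real values has
\[
\Pr_{A\in\Tr}\big[\err(S,A)<L^2-1\big]\le
\prod_{i=1}^{k-1}\Big(1-\frac im\Big)+\eta .
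\]
\end{itemize}
\end{theorem}

The product is exactly the probability that random positions separate $k$ given
rows. A classical CountSketch with $O(k^2+k/\eps)$ rows has error at most $\eps$
with probability $0.9$~\cite{CW,MM,NN}. So the next bound is tight up to its
constant.

\begin{corollary}\label{cor:rows}
Fix $k\ge3$ and $\eps\in(0,1)$. The following cases are NP-hard to distinguish.
\begin{itemize}[leftmargin=1.2cm]
\item[\emph{Yes:}] Some CountSketch with $2k+1$ rows has error $0$ on at least a
$1-2/k$ fraction of $\Tr$.
\item[\emph{No:}] Every CountSketch with at most $(k^2+k/\eps)/64$ rows has error
greater than $\eps$ on more than half of $\Tr$.
\end{itemize}
\end{corollary}

\emph{Proof outline:} Each training matrix has $k$ heavy rows. The positions
color the row indices, and the heavy rows must receive distinct colors. We
reduce from 2-to-1 games, so each heavy row carries a pair of candidate colors
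for each label. We construct $k$ random pairs from $2k$ colors that are
pairwise independent, and yet are mutually disjoint with probability above
$1-2/k$. Disjointness gives the Yes case. In the No case, pairwise independence
makes the $k$ positions behave like a mixture of independent, identically
distributed draws. Such draws are least likely to collide when they are
uniform. See Appendix~\ref{app:positions}.

\subsection{Attaining the Optimal Guarantee: Learning a Covariance}\label{sec:sdp}
One kind of structure can always be exploited efficiently. If the tails
$A-[A]_k$ tend to lie in directions that the top singular vectors avoid, the
sketch can give those directions less weight. Algorithm~\ref{alg:sdp} does this
by choosing the covariance of a Gaussian sketch.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\REQUIRE training set $\Tr$; sketch dimension $m\ge k+2$; a bound $\Theta\ge3$
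\STATE for each $A\in\Tr$, compute $U_k$ and $B=(A-[A]_k)/\norm{A-[A]_k}_F$
\STATE find $X$ minimizing
$\E_{A\in\Tr}\big[\norm{U_k^\top XB}_F^2+\rho\,\tr(B^\top XB)\big]$\\
subject to $0\preceq X\preceq\Theta I_n$ and $U_k^\top XU_k\succeq I_k$ for all
$A\in\Tr$
\STATE \textbf{return} $S$ with $m$ independent rows drawn from $N(0,X)$
\end{algorithmic}
\caption{\textsc{Covariance optimization}}\label{alg:sdp}
\end{algorithm}

Let $\SDP(\Tr)$ be the minimum in line 2. The point $X=I_n$ is feasible and has
value $\rho$, so $\SDP(\Tr)\le\rho$. The program is convex and bounded, and
$2I_n$ is an interior point. Given the SVDs, it can be solved to accuracy
$\eta$ in time polynomial in the input size and $\log(\Theta/\eta)$.

\begin{theorem}\label{thm:sdp}
Let $m\ge k+2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Algorithm~\ref{alg:sdp} satisfies
$\E_S\E_{A\in\Tr}\err(S,A)\le\SDP(\Tr)$.
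\item Fix $k$, $m$, a rational $\gamma\in(0,1]$, and $\eta>0$. Among training
sets with $\SDP(\Tr)\le\gamma\rho$, it is NP-hard to distinguish those on which
a CountSketch with $k+1$ rows is exact from those on which every sketch with $m$
rows has average error at least $\gamma\rho-\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Fix $A$ and any feasible $X$, and let $K=U_k^\top XU_k\succeq I_k$. By Gaussian
conditioning,
\[
SB=(SU_k)K^{-1}U_k^\top XB+W,
\]
where $W$ is independent of $SU_k$ and has independent centered rows with a
common covariance at most $B^\top XB$. The mean of the inverse Wishart
distribution gives $\E\norm{(SU_k)^\dagger}_F^2=\tr(K^{-1})/(m-k-1)\le\rho$. So
by~\eqref{eq:struct},
\[
\E_S\err(S,A)\le\norm{K^{-1}U_k^\top XB}_F^2+\E\norm{(SU_k)^\dagger W}_F^2
\le\norm{U_k^\top XB}_F^2+\rho\,\tr(B^\top XB).
\]
Now average over $A$. Part (b) is proved in Appendix~\ref{app:lra}.
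\end{proof}

\paragraph{Conclusion.}
The existence of a perfect small sketch gives an efficient learner no advantage
over a random one. These are worst-case results, and they do not conflict with
the gains observed on real data. They show that an explanation of those gains
must use a further property of the data, such as a small value of $\SDP(\Tr)$.
We leave two questions open. Can Corollary~\ref{cor:rows} be proved with a Yes
case in which $O(k)$ rows are exact on every input? And can the guarantee of
Algorithm~\ref{alg:sdp}, whose output is dense, be approached by sketches that
are fast to apply?

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof
verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem{AS} S. Arora, S. Safra. Probabilistic checking of proofs: a new
characterization of NP. \emph{J. ACM}, 1998.
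\bibitem{AM} P. Austrin, E. Mossel. Approximation resistant predicates from
pairwise independence. \emph{Computational Complexity}, 2009. arXiv:0802.2300.
\bibitem{BKS} B. Barak, P. Kothari, D. Steurer. Small-set expansion in shortcode
graph and the 2-to-2 conjecture. \emph{ITCS}, 2019.
\bibitem{BIW} P. Bartlett, P. Indyk, T. Wagner. Generalization bounds for
data-driven numerical linear algebra. \emph{COLT}, 2022. arXiv:2206.07886.
\bibitem{BGMT} S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani. SDP gaps from
pairwise independence. \emph{Theory of Computing}, 2012.
\bibitem{BGL} V. Bhattiprolu, V. Guruswami, E. Lee. Approximate hypergraph
coloring under low-discrepancy and related promises. \emph{APPROX}, 2015.
\bibitem{BT} N. Boull\'e, A. Townsend. A generalization of the randomized
singular value decomposition. \emph{ICLR}, 2022.
\bibitem{BRS} J. Bri\"et, O. Regev, R. Saket. Tight hardness of the
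non-commutative Grothendieck problem. \emph{Theory of Computing}, 2017.
\bibitem{CW} K. Clarkson, D. Woodruff. Low rank approximation and regression in
input sparsity time. \emph{STOC}, 2013.
\bibitem{DKKMS} I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra. Towards a
proof of the 2-to-1 games conjecture? \emph{STOC}, 2018.
\bibitem{DMR} I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate
coloring. \emph{SIAM J. Comput.}, 2009.
\bibitem{EW} E. Epperly, R. Webber. Sharp analysis of sketched least squares and
randomized low-rank approximation. arXiv:2605.19096, 2026.
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from
some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms},
2016.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with
randomness. \emph{SIAM Review}, 2011.
\bibitem{Has} J. H{\aa}stad. Some optimal inapproximability results.
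\emph{J. ACM}, 2001.
\bibitem{IVY} P. Indyk, A. Vakilian, Y. Yuan. Learning-based low-rank
approximations. \emph{NeurIPS}, 2019.
\bibitem{IWW} P. Indyk, T. Wagner, D. Woodruff. Few-shot data-driven algorithms
for low rank approximation. \emph{NeurIPS}, 2021.
\bibitem{KMS1} S. Khot, D. Minzer, M. Safra. On independent sets, 2-to-2 games,
and Grassmann graphs. \emph{STOC}, 2017.
\bibitem{KMS2} S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph
have near-perfect expansion. \emph{Annals of Mathematics}, 2023.
\bibitem{KS} S. Khot, R. Saket. On the hardness of learning intersections of two
halfspaces. \emph{J. Comput. Syst. Sci.}, 2011.
\bibitem{LLLVW} Y. Li, H. Lin, S. Liu, A. Vakilian, D. Woodruff. Learning the
positions in CountSketch. \emph{ICLR}, 2023. arXiv:2306.06611.
\bibitem{LLVWW} S. Liu, T. Liu, A. Vakilian, Y. Wan, D. Woodruff. Learning the
positions in CountSketch. arXiv:2007.09890, 2020.
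\bibitem{MM} X. Meng, M. Mahoney. Low-distortion subspace embeddings in
input-sparsity time and applications to robust linear regression.
\emph{STOC}, 2013.
\bibitem{Mos} E. Mossel. Gaussian bounds for noise correlation of functions.
\emph{Geom. Funct. Anal.}, 2010.
\bibitem{NN} J. Nelson, H. Nguyen. OSNAP: faster numerical linear algebra
algorithms via sparser subspace embeddings. \emph{FOCS}, 2013.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem{SO} S. Sakaue, T. Oki. Improved generalization bound and learning of
sparsity patterns for data-driven low-rank approximation. \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix
\section{Preliminaries: Theorems and Additional Lemmas}\label{app:prelim}
We use three published theorems. Only the first is needed outside
Appendix~\ref{app:positions}.

Consider a CNF formula with four distinct variables in each clause. In its
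\emph{clause-variable game}, one prover receives a uniformly random clause and
answers with an assignment that satisfies it. The other receives a uniformly
random variable of that clause and answers with a value. They win if they agree.
In the $\ell$-fold repetition they receive $\ell$ independent questions at once
and must win on all of them.

\begin{theorem}[PCP theorem and parallel repetition~\cite{AS,ALMSS,Raz}]
\label{thm:pcp}
There are a constant $\theta<1$ and a polynomial-time map from Boolean formulas
to formulas of the above form such that satisfiable formulas stay satisfiable,
while for unsatisfiable formulas the $\ell$-fold repeated game is won with
probability at most $\theta^\ell$, for every $\ell\ge0$.
\end{theorem}

A \emph{2-to-1 game} is a distribution on the edges $e=(u,w)$ of a bipartite
graph, together with maps $\pi_e:[R_1]\to[R_2]$ under which each value has at
most two preimages. A labeling $\lambda$ satisfies $e$ if
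$\pi_e(\lambda(u))=\lambda(w)$. The value of the game is the largest
probability, over labelings, that a random edge is satisfied.

\begin{theorem}[\cite{KMS1,DKKMS,BKS,KMS2}]\label{thm:2to1}
For every $\delta>0$ there are $R_1,R_2$ for which it is NP-hard to distinguish
2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.
\end{theorem}

Let $\Omega$ be a finite set with the uniform measure. For
$f:\Omega^R\to[0,1]$ with Efron--Stein decomposition $f=\sum_Tf_T$, put
$\Inf_b^{\le D}(f)=\sum_{T\ni b,\,|T|\le D}\E f_T^2$. This is a convex function
of $f$, and $\sum_b\Inf_b^{\le D}(f)\le D$.

\begin{theorem}[{\cite{Mos}; see \cite[Theorem 2.5]{AM}}]\label{thm:mossel}
Let $\nu$ be a pairwise independent distribution on $\Omega^k$ with uniform
marginals and full support. For every $\zeta>0$ there are $\tau,D>0$ such that
the following holds for all $R$. Draw $(\omega_1(b),\dots,\omega_k(b))\sim\nu$
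independently for $b\in[R]$. If $f_1,\dots,f_k:\Omega^R\to[0,1]$ satisfy
$\Inf_b^{\le D}(f_i)<\tau$ for all $i$ and $b$, then
$\big|\E\prod_if_i(\omega_i)-\prod_i\E f_i\big|\le\zeta$.
\end{theorem}

We also need a standard form of the central limit theorem. We include a proof
by Lindeberg's method.

\begin{lemma}\label{lem:clt}
Let $Y=\sum_a\xi_a\in\R^q$ have identity covariance, where the $\xi_a$ are
independent and centered, and $\norm{\xi_a}\le\beta$. Then $Y$ can be coupled
with $G\sim N(0,I_q)$ so that $\E\norm{Y-G}\le3q^{2/3}\beta^{1/3}$.
\end{lemma}
\begin{proof}
By Kantorovich--Rubinstein duality it suffices to bound $|\E f(Y)-\E f(G)|$ for
1-Lipschitz $f$. Let $f_\sigma(x)=\E f(x+\sigma G)$, so that
$|f_\sigma-f|\le\sigma\sqrt q$. For a unit vector $u$, integration by parts gives
\[
|\partial_u^3f_\sigma(x)|
=\sigma^{-2}\big|\E[\partial_uf(x+\sigma G)(\langle u,G\rangle^2-1)]\big|
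\le\sqrt2\,\sigma^{-2}.
\]
Let $\xi'_a$ be independent centered Gaussian vectors with the covariances of
the $\xi_a$. Since $\E\norm{\xi'_a}^4\le3(\E\norm{\xi_a}^2)^2$, we have
$\E\norm{\xi'_a}^3\le3\beta\,\E\norm{\xi_a}^2$. Replace $\xi_a$ by $\xi_a'$ one
index at a time. The Taylor terms of order at most two cancel, so the
expectation of $f_\sigma$ changes in total by at most
\[
\frac{\sqrt2}{6\sigma^2}\sum_a\big(\E\norm{\xi_a}^3+\E\norm{\xi'_a}^3\big)
\le\frac{\beta q}{\sigma^2}.
\]
Hence $|\E f(Y)-\E f(G)|\le2\sigma\sqrt q+\beta q/\sigma^2$. Take
$\sigma=\beta^{1/3}q^{1/6}$.
\end{proof}

\section{Missing Proofs for Hiding a CountSketch}\label{app:hide}
In this section we prove Theorem~\ref{thm:hide}. We first apply
Theorem~\ref{thm:pcp} to the given formula. Values of variables are written as
$\pm1$.

\subsection{A Hadamard basis for each tuple of clauses}
As in integrality gap constructions~\cite{BGMT}, pairwise independence lets us
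choose orthonormal vectors that are consistent across clauses. To obtain it, we
list the satisfying assignments of a clause with multiplicities. Let
\[
\Lambda=\Big\{(J,y)\in[4]\times\{0,1\}^4:\ \sum_{i\ne J}y_i\text{ is odd}\Big\},
\qquad|\Lambda|=32 .
\]
We read $y$ as the truth values of the four literals. Each label in $\Lambda$
has $y\ne0$, so it satisfies the clause. Each $y\ne0$ occurs in some label: take
$y_J=1$ if $y$ has even weight, and $y_J=0$ if it has odd weight.

\begin{lemma}\label{lem:basis}
For each clause, $L^2(\Lambda)$ with the uniform measure has an orthonormal
basis of $\pm1$-valued functions that includes the constant $1$ and the values
of the four variables.
\end{lemma}
\begin{proof}
Fix $J$. The eight corresponding vectors $y$ form an affine hyperplane over
$\mathbb F_2$. On it, the parities of two sets $T,T'\subseteq[4]$ are orthogonal
unless $T\triangle T'$ is $\emptyset$ or $[4]\setminus\{J\}$. So the parities
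$\phi_{J,1},\dots,\phi_{J,8}$ of the sets
\[
\emptyset,\ \{1\},\ \{2\},\ \{3\},\ \{4\},\quad\text{and}\quad\{J,i\}\ \ (i\ne J)
\]
are orthonormal. Let $H$ be a $4\times4$ Hadamard matrix whose first row is all
ones. The 32 functions $(J,y)\mapsto H_{lJ}\,\phi_{J,j}(y)$, for $l\in[4]$ and
$j\in[8]$, are orthonormal. They include $1$ and $(-1)^{y_i}$ for $i\in[4]$.
Changing signs where necessary turns the latter into the values of the variables.
\end{proof}

Let the index set $I$ consist of a symbol $0$, the variables, and 27 private
indices for each clause. For a clause $C$, let $I_C$ consist of $0$, its four
variables and its private indices. Index the basis of Lemma~\ref{lem:basis} as
$(\psi_{C,i})_{i\in I_C}$, so that $\psi_{C,0}=1$ and $\psi_{C,x}$ is the value
of the variable $x$.

Fix $r\ge1$ and let $R=32^r$. For a tuple of clauses $Q=(C_1,\dots,C_r)$, let
$I_Q=I_{C_1}\times\dots\times I_{C_r}$. For $a\in\Lambda^r$, define
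$h_{Q,a}\in\R^{I^r}$ by
\[
h_{Q,a}(i)=R^{-1/2}\prod_{j=1}^r\psi_{C_j,i_j}(a_j)\quad(i\in I_Q),
\qquad h_{Q,a}(i)=0\quad(i\notin I_Q).
\]
For fixed $Q$, these vectors are the columns of a tensor product of orthogonal
matrices. So they form an orthonormal basis of $\R^{I_Q}$.

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, there are $z\in\{\pm1\}^{I^r}$ and labels $a_Q$
such that, for every $Q$, the inner product $\langle z,h_{Q,a}\rangle$ equals
$\sqrt R$ when $a=a_Q$ and $0$ otherwise.
\end{lemma}
\begin{proof}
Fix a satisfying assignment, and for each clause $C$ a label $a_C$ that agrees
with it. Put $z_0(i)=\psi_{C,i}(a_C)$ for $i\in I_C$. This is well defined,
because clauses share only the index $0$ and variables. Let
$z=z_0^{\otimes r}$ and $a_Q=(a_{C_1},\dots,a_{C_r})$. On $I_Q$ the vector $z$
equals $\sqrt R\,h_{Q,a_Q}$.
\end{proof}

\subsection{Every small subspace is incoherent}
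For a subspace $\sW\subseteq\R^{I^r}$, let $\mu_Q(\sW)$ be the least $\mu\ge0$
such that
\begin{equation}\label{eq:coh}
\langle z,h_{Q,a}\rangle^2\le\mu\sum_{a'\in\Lambda^r}\langle z,h_{Q,a'}\rangle^2
\qquad\text{for all }z\in\sW,\ a\in\Lambda^r .
\end{equation}
The sum on the right equals $\sum_{i\in I_Q}z(i)^2$.

\begin{lemma}\label{lem:sound}
There is an absolute constant $c_0>0$ such that, if the formula is
unsatisfiable, every subspace $\sW$ of dimension at most $D$ satisfies
$\E_Q\,\mu_Q(\sW)\le D\,2^{-c_0r}$ for uniformly random $Q$.
\end{lemma}
\begin{proof}
\emph{Step 1: covering by subcubes.} Given $Q$, choose sets
$\sB_j\subseteq I_{C_j}$ independently, as follows:
\[
\sB_j=\begin{cases}
\{0,x\}&\text{with probability }1/64,\text{ for each variable $x$ of }C_j,\\
\{x\}&\text{with probability }3/128,\text{ for each variable $x$ of }C_j,\\
\{i\}&\text{with probability }1/32,\text{ for each private index $i$ of }C_j.
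\end{cases}
\]
These probabilities sum to $1$. A uniform element of $\sB_j$ equals each member
of $I_{C_j}$ with probability $1/32$. Hence a uniform element of
$\sB=\sB_1\times\dots\times\sB_r$ is uniform on $I_Q$. This is an exact version
of the covering property used in PCP constructions such as~\cite{KMS1}.

\emph{Step 2: leverage scores.} Let $T=\{j:|\sB_j|=2\}$, and write
$\sB_j=\{0,x_j\}$ for $j\in T$. The functions
\[
\chi_b(i)=\prod_{j\in T:\ i_j\ne0}b_j,\qquad b\in\{\pm1\}^T,
\]
form an orthonormal basis of $L^2(\sB)$ with the uniform measure. Let
$\ell_\sB(b)$ be the squared norm of the projection of $\chi_b$ onto
$\{z|_\sB:z\in\sW\}$. These numbers depend only on $\sB$ and $\sW$, and
$\sum_b\ell_\sB(b)\le D$.

For a label $a$, let $b(a)\in\{\pm1\}^T$ list the values that $a_j$ gives to
$x_j$. On $\sB$, the function $\sqrt R\,h_{Q,a}$ equals $\chi_{b(a)}$ up to a
constant sign. So for $z\in\sW$,
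\[
\big|\E_{i\in\sB}\,z(i)\sqrt R\,h_{Q,a}(i)\big|
\le\ell_\sB(b(a))^{1/2}\big(\E_{i\in\sB}\,z(i)^2\big)^{1/2}.
\]
Average over $\sB$ given $Q$, and apply Cauchy--Schwarz and Step 1. Since
$|I_Q|=R$, we get
\[
\langle z,h_{Q,a}\rangle^2\le\E\big[\ell_\sB(b(a))\mid Q\big]\sum_{i\in I_Q}z(i)^2 .
\]
Let $a_Q$ maximize the conditional expectation on the right. It depends only on
$Q$ and $\sW$, and
\begin{equation}\label{eq:lev}
\mu_Q(\sW)\le\E\big[\ell_\sB(b(a_Q))\mid Q\big].
\end{equation}

\emph{Step 3: a strategy for the repeated game.} Each $j$ lies in $T$ with
probability $1/16$, independently of the other indices and of $Q$. Condition on
$T$ and on $(C_j,\sB_j)_{j\notin T}$. The pairs $(C_j,x_j)_{j\in T}$ are then
distributed as the questions of the $|T|$-fold repeated game. The first prover
can reconstruct $Q$, and answers according to $a_Q$. The second prover can
reconstruct $\sB$, and answers each $b$ with probability at least
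$\ell_\sB(b)/D$. They win when $b=b(a_Q)$. Randomness does not help the provers,
so by Theorem~\ref{thm:pcp} the conditional expectation of $\ell_\sB(b(a_Q))/D$
is at most $\theta^{|T|}$. With~\eqref{eq:lev}, this gives
\[
\E_Q\,\mu_Q(\sW)\le D\,\E\,\theta^{|T|}=D\Big(1-\frac{1-\theta}{16}\Big)^r.\qedhere
\]
\end{proof}

\subsection{The distribution of subspaces}
\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Let $\Gamma=\Z_{m_0}\times\Z_d$, and identify $\R^n$ with
$\R^{I^r}\otimes\R^\Gamma$. The elements $o_j=(p(j),j)\in\Gamma$, for $j\in[d]$,
are distinct. To draw $U$, choose $Q$ uniformly. For each $a\in\Lambda^r$,
choose a uniform shift $g_a\in\Gamma$ and uniform signs
$\eps_{a,1},\dots,\eps_{a,d}$, all independently. Set
\begin{equation}\label{eq:U}
Ue_j=R^{-1/2}\sum_{a\in\Lambda^r}\eps_{a,j}\;h_{Q,a}\otimes e_{g_a+o_j}.
\end{equation}
The $Rd$ vectors $h_{Q,a}\otimes e_{g_a+o_j}$ are orthonormal, so the columns of
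$U$ are orthonormal too. The entries of $U$ are integer multiples of $1/R$.

\emph{Satisfiable formulas.} Take $z$ from Lemma~\ref{lem:complete}. For
$i\in I^r$ and $(c,c')\in\Gamma$, define $S^*(e_i\otimes e_{(c,c')})=z(i)e_c$.
This is a CountSketch with values $\pm1$, and its positions do not depend on
$z$. It annihilates every term of~\eqref{eq:U} except the one with $a=a_Q$. So
$S^*Ue_j=\eps_{a_Q,j}\,e_{c+p(j)}$, where $c$ is the first coordinate of $g_{a_Q}$.

\emph{Unsatisfiable formulas.} Fix $S\in\R^{m\times n}$. Each row of $S$ splits
into $|\Gamma|$ vectors in $\R^{I^r}$. Let $\sW$ be the span of these
$m|\Gamma|$ vectors, and write $\mu_Q=\mu_Q(\sW)$. Condition on $Q$, and define
\[
f_{a,g}=R^{-1/2}S(h_{Q,a}\otimes e_g),\qquad
K=\frac1{|\Gamma|}\sum_{a,g}f_{a,g}f_{a,g}^\top .
\]
If $K=0$, then $SU=0$ and we take $M=0$ and $Y=G$. Otherwise write
$K=M_0M_0^\top$, where $M_0\in\R^{m\times m'}$ has independent columns, and let
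$w_{a,g}=M_0^\dagger f_{a,g}$. Each $f_{a,g}$ lies in the range of $K$, so
\begin{equation}\label{eq:white}
f_{a,g}=M_0w_{a,g},\qquad
\frac1{|\Gamma|}\sum_{a,g}w_{a,g}w_{a,g}^\top=I_{m'} .
\end{equation}
Fix $g$ and a unit vector $y\in\R^{m'}$. There is a $z\in\sW$ with
$\langle y,w_{a,g}\rangle=\langle z,h_{Q,a}\rangle$ for all $a$.
By~\eqref{eq:coh} and~\eqref{eq:white},
\[
\langle y,w_{a,g}\rangle^2\le\mu_Q\sum_{a'}\langle y,w_{a',g}\rangle^2
\le\mu_Q|\Gamma| .
\]
Hence $\norm{w_{a,g}}^2\le\mu_Q|\Gamma|$ for all $a$ and $g$.

Let $\xi_a\in\R^{m'\times d}$ have columns $\eps_{a,j}w_{a,g_a+o_j}$, and let
$Y_0=\sum_a\xi_a$. Then $SU=M_0Y_0$. The matrices $\xi_a$ are independent and
centered, and $\norm{\xi_a}_F^2\le d|\Gamma|\mu_Q$. Different columns of $Y_0$
are uncorrelated because they use independent signs. Each column has covariance
$I_{m'}$ by~\eqref{eq:white}, because $g_a+o_j$ is uniform. So
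Lemma~\ref{lem:clt} couples $Y_0$ with a Gaussian matrix $G_0$ such that
\[
\E\big[\norm{Y_0-G_0}_F\mid Q\big]\le3(md)^{2/3}(d|\Gamma|\mu_Q)^{1/6}.
\]
Append the same $m-m'$ independent Gaussian rows to $Y_0$ and $G_0$ to get $Y$
and $G$. Append zero columns to $M_0$ to get $M$. Then $SU=MY$. The matrix $M$
is determined by $Q$, and $G$ is Gaussian given $Q$, so they are independent.
By Jensen's inequality and Lemma~\ref{lem:sound},
\[
\E\norm{Y-G}_F\le3(md)^{2/3}\big(md\,|\Gamma|^2\,2^{-c_0r}\big)^{1/6}.
\]
Since $|\Gamma|\le d^2$, this is at most $\delta$ for some $r=O(\log(md/\delta))$.

\emph{Runtime analysis.} With this $r$, both $n=|I|^r|\Gamma|$ and the time to
evaluate~\eqref{eq:U} are $s^{O(\log(md/\delta))}$. The sampler has
$s^{O(r)}(2^d|\Gamma|)^R$ equally likely outcomes. For fixed $m,d,\delta$ this
number is polynomial in $s$.
\end{proof}

\section{Missing Proofs for LRA and Regression}\label{app:lra}
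\subsection{Arbitrary singular values}
\begin{lemma}\label{lem:transfer}
Let $d>\max(k,m)$, $\kappa=\sigma_1/\sigma_d$ and $\eta\in(0,1)$. Apply
Theorem~\ref{thm:hide} to an unsatisfiable formula, with any pattern $p$ and with
$\delta=\beta^3$, where $\beta=\eta/(3d^3\kappa^3)$. Let $A=U\Sigma$. For every
$S\in\R^{m\times n}$, the coupling of that theorem satisfies
\[
\E\max\{0,\ \err(G,\Sigma)-\err(S,A)\}\le\eta .
\]
\end{lemma}
\begin{proof}
Since $\row(SU)\subseteq\row(Y)$, we have
$\err(S,A)=\err(SU,\Sigma)\ge\err(Y,\Sigma)$. It remains to compare $Y$ and $G$.

By Markov's inequality, $\norm{Y-G}\le\beta^2$ except with probability $\beta$.
If the smallest singular value of $G$ is below $\beta$, some row of $G$ is within
$\sqrt m\,\beta$ of the span of the others. For each row this has probability at
most $\sqrt m\,\beta$. So, except with probability $(1+m^{3/2})\beta$, we have
both $\norm{Y-G}\le\beta^2$ and $\sigma_{\min}(G)\ge\beta$.

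On this event $Y$ and $G$ have rank $m$. A unit vector $y^\top G\Sigma$ has
$\norm y\le1/(\beta\sigma_d)$, so it is within $\kappa\beta$ of $y^\top Y\Sigma$.
As $\row(G\Sigma)$ and $\row(Y\Sigma)$ have the same dimension, their projectors
differ by at most $\kappa\beta$ in norm. In~\eqref{eq:cost}, the term
$\norm{[\Sigma P]_k}_F^2$ is the sum of the $k$ largest eigenvalues of
$\Sigma P\Sigma$. By Weyl's inequality the two costs differ by at most
$k\sigma_1^2\kappa\beta$. Since $\opt(\Sigma)\ge\sigma_d^2$, the errors differ by
at most $k\kappa^3\beta$.

Outside this event, both errors lie in $[0,k\kappa^2]$. Therefore
\[
\E|\err(Y,\Sigma)-\err(G,\Sigma)|
\le k\kappa^3\beta+k\kappa^2(1+m^{3/2})\beta\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eta<1$. Use $m_0=k+1$ and $p(j)=\min(j,k+1)$, and let $\Tr$ list
the matrices $U\Sigma$. In the satisfiable case, the rows of $S^*U\Sigma$ include
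$\pm\sigma_je_j^\top$ for each $j\le k$. These span a top-$k$ right singular
subspace, so the error is $0$. Lemma~\ref{lem:transfer} gives the No case.
\end{proof}

\subsection{Spiked singular values}
For an integer $t\ge2$, let $d=k+t$ and $\Sigma_t=\diag(tI_k,I_t)$, so that
$\opt(\Sigma_t)=t$. Spectra with two levels are known to be the worst case for
Gaussian sketches~\cite{EW}. We need an explicit rate.

\begin{lemma}\label{lem:spike}
Let $G$ be an $m\times(k+t)$ Gaussian matrix.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $m\ge k+2$, then $g_m(\Sigma_t)\ge\rho-O(m^2t^{-1/4})$.
\item If $m\in\{k,k+1\}$, then $g_m(\Sigma_t)\to\infty$ as $t\to\infty$.
\item If $t\ge160m^2$, then $\err(G,\Sigma_t)\ge k/(16m)$ with probability at
least $3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $G=(G_1\ G_2)$ after column $k$, and let $J=(I_k\ 0)$. Let $P$ project
onto the row space of a minimizer in the definition of $\cost(G,\Sigma_t)$. Then
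$\rank P\le k$ and the rows of $JP$ lie in $\row(G\Sigma_t)$. So
\begin{align*}
\cost(G,\Sigma_t)&\ge\norm{\Sigma_t(I-P)}_F^2
=\tr(I-P)+(t^2-1)\norm{J-JP}_F^2\\
&\ge t+(t^2-1)\min_{\Phi\in\R^{k\times m}}
\big(\norm{I_k-\Phi G_1}_F^2+t^{-2}\norm{\Phi G_2}_F^2\big).
\end{align*}
Let $\Delta=\min\{1,\norm{G_2G_2^\top/t-I_m}_F\}$. It is independent of $G_1$,
and $\E\Delta^2\le m(m+1)/t$. Since
$\norm{\Phi G_2}_F^2\ge(1-\Delta)t\norm\Phi_F^2$,
\begin{align}
\err(G,\Sigma_t)&\ge(1-t^{-2})(1-\Delta)
\min_\Phi\big(t\norm{I_k-\Phi G_1}_F^2+\norm\Phi_F^2\big)\nonumber\\
&=(1-t^{-2})(1-\Delta)\,\tr\big[(t^{-1}I_k+G_1^\top G_1)^{-1}\big].\label{eq:spike}
\end{align}
The last step follows by passing to the SVD of $G_1$.

For $m\ge k$, let $Z=\tr[(G_1^\top G_1)^{-1}]$. It is a sum of $k$ variables,
each distributed as $1/\chi^2_{m-k+1}$. The trace in~\eqref{eq:spike} is at least
$Z/(1+Z/t)$, which is at least $Z-t^{-1/4}Z^{5/4}$. If $m\ge k+2$, then
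$\E Z=\rho\le k$, and $\E Z^{5/4}=O(k^{5/4})$ because $\E(\chi_3^2)^{-5/4}$ is
finite. This gives (a). If $m\in\{k,k+1\}$, then $\E Z=\infty$, and monotone
convergence gives (b).

For (c), Markov's inequality shows that $\Delta\le1/2$ and
$\norm{G_1}_F^2\le5mk$ hold together with probability at least
$1-\frac1{20}-\frac15$. By Cauchy--Schwarz, the trace in~\eqref{eq:spike} is then
at least $k^2/(k+5mk)\ge k/(6m)$. The factor in front of it is at least $3/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The upper bound in (a) is the proof of Theorem~\ref{thm:sdp}(a) with $X=I_n$. For
the lower bounds, apply Theorem~\ref{thm:main} to $\Sigma_t$. The best average
cost is $t$ in the Yes case and at least $t(1+g_m(\Sigma_t)-\eta)$ in the No case.
With Lemma~\ref{lem:spike}, this proves (a), and (b) for $m=k+1$.

For $m=k$, use $m_0=k$ and $p(j)=\min(j,k)$ instead. In the Yes case, $S^*U_k$ is
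a signed permutation matrix and every column of $S^*U$ is a unit vector.
So~\eqref{eq:struct} bounds the cost by $2t$. Lemmas~\ref{lem:transfer}
and~\ref{lem:spike}(b) again give an arbitrarily large gap.

For (c), replace each $A=U\Sigma_t$ from the proof of (a) by the $2^d$ regression
problems $(U_k,Ay)$, where $y\in\{\pm1\}^d$ and $U_k$ is the first $k$ columns of
$U$. Each has optimal cost $t$. In the Yes case, the columns of $S^*U_k$ are
orthonormal and are orthogonal to the other columns of $S^*U$. So
$\hat x=t(y_1,\dots,y_k)$, which is optimal. For any $S$, the average cost over
$y$ is
\[
\norm{U_k(SU_k)^\dagger SA-A}_F^2\ge\cost(S,A),
\]
so the No case carries over. A Gaussian sketch has expected factor exactly
$1+\rho$ for regression; see~\cite[Theorem 2.1]{EW}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
Given a formula of size $s$, choose $n$ with
$\log n=\lceil(C\log s)^{1/\alpha}\rceil$ for a large constant $C$. Let
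$\eta=1/(4N^2)$. By Lemma~\ref{lem:spike}(a), some $t=N^{O(1)}$ with $t>m$ has
$g_m(\Sigma_t)\ge\rho-\eta$. Use the distribution from the proof of
Theorem~\ref{thm:main}. Here $md/\delta=N^{O(1)}$, so the number of rows is
$s^{O(\log N)}\le n$. Pad with zero rows.

Run the learner on samples, stopping it at its time bound. If the formula is
satisfiable, then with probability $2/3$ the output has expected error at most
$(1-1/N)\rho\le\rho-4\eta$. Otherwise every output has expected error at least
$\rho-2\eta$. Errors lie in $[0,kt^2]$ and can be computed to high accuracy
by~\eqref{eq:cost}. So $N^{O(1)}$ fresh samples separate the two cases. The total
time is $n^{O(1)}=2^{(\log s)^{O(1)}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}(b)]
Choose a large $t$ and an integer $t'\ge0$ with $t/(t+t')=\gamma$. Take the
training set of Theorem~\ref{thm:main} for $\Sigma_t$, with $\eta/2$ in place of
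$\eta$. Replace each $A$ by the block diagonal matrix $A'=\diag(A,I_{t'})$, so
that $\opt(A')=t+t'$. The point $X=\diag(I_n,0)$ is feasible and has value
$\gamma\rho$. In the Yes case, $(S^*\ 0)$ is exact.

In the No case, let $S=(S_1\ S_2)$, and let $\hat A$ have rank at most $k$ and
rows in $\row(SA')$. Both diagonal blocks of $\hat A$ have rank at most $k$, and
the rows of the first lie in $\row(S_1A)$. Hence
$\cost(S,A')\ge\cost(S_1,A)+t'-k$, which gives
$\err(S,A')\ge\gamma\err(S_1,A)-k/t$. Now average and apply
Lemma~\ref{lem:spike}(a).
\end{proof}

\section{Missing Proofs for Location Optimization}\label{app:positions}
Let $\Omega=[2k]^2$. Call $(\omega_1,\dots,\omega_k)\in\Omega^k$ \emph{separated}
if no element of $[2k]$ occurs in two different pairs $\omega_i$.

\begin{lemma}\label{lem:sunflower}
There is a pairwise independent distribution $\nu$ on $\Omega^k$, with uniform
marginals and full support, under which a sample is separated with probability
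greater than $1-2/k$.
\end{lemma}
\begin{proof}
Let $J\in\{0,1,2\}$ be distributed as the intersection size of two independent
uniform 2-subsets of $[2k]$. Given $J$, take 2-subsets $P_1,\dots,P_k$ of $[2k]$
that share $J$ common elements and are otherwise disjoint. Apply a uniformly
random permutation of $[2k]$ to them. For $i\ne j$, the pair $(P_i,P_j)$ is then
uniform among pairs with intersection size $J$. Averaging over $J$ shows that
$P_i$ and $P_j$ are independent and uniform.

Independently for each $i$, form $\omega_i$ as follows. With probability
$1/(2k)$, repeat a random element of $P_i$ twice. Otherwise, list $P_i$ in random
order. The $\omega_i$ are pairwise independent and uniform on $\Omega$. They are
separated when $J=0$, and
\[
\Pr[J\ne0]=1-\binom{2k-2}{2}\Big/\binom{2k}{2}=\frac{4k-3}{k(2k-1)}<\frac2k .
\]
To get full support, mix in the uniform distribution on $\Omega^k$ with a small
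enough rational weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:birthday}]
Take $\tau,D$ from Theorem~\ref{thm:mossel} for this $\nu$ and
$\zeta=\eta/(3m^k)$. Take a game from Theorem~\ref{thm:2to1} with $\delta$
sufficiently small. The row indices are a symbol $0$ and the triples $(u,x,l)$,
where $u$ is a left vertex, $x\in[2k]^{R_1}$, and $l\in[q]$ is a tag. Here $q$ is
a large constant. Draw $k$ row indices as follows.
\begin{enumerate}[leftmargin=*]
\item Draw the right endpoint $w$ of a random edge. Then draw $k$ independent
edges conditioned on having endpoint $w$. Let $u_i$ and $\pi_i$ be the left
endpoint and the map of the $i$-th edge.
\item Independently for each $b\in[R_2]$, draw
$(\omega_1(b),\dots,\omega_k(b))\sim\nu$.
\item For $a\in[R_1]$ and $b=\pi_i(a)$, let $x_i(a)$ be the first entry of
$\omega_i(b)$ if $a$ is the smallest preimage of $b$ under $\pi_i$, and the
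second entry otherwise.
\item Draw independent uniform tags $l_i$, and let $r_i=(u_i,x_i,l_i)$.
\end{enumerate}
The training matrix is $A=(Le_{r_1},\dots,Le_{r_k},e_0)$, conditioned on the tags
being distinct. It has $\opt(A)=1$. The conditioning changes each probability by
at most $k^2/q$. The distribution has support of polynomial size, so by
repeating matrices we can approximate it by a uniform list, within any fixed
total variation distance. Both bounds below have slack, so we analyze the
distribution before these two changes.

\emph{Yes case.} Let $\lambda$ satisfy a $1-\delta$ fraction of the edges. Give
the row $(u,x,l)$ the position $x(\lambda(u))$, and give row $0$ the position
$2k+1$. With probability at least $1-k\delta$, all $k$ edges are satisfied. The
position of $r_i$ is then an entry of $\omega_i(\lambda(w))$. If these pairs are
separated, all $k+1$ non-zero rows of $A$ have distinct positions and the error
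is $0$. By Lemma~\ref{lem:sunflower}, this has probability greater than $1-2/k$
when $\delta$ is small.

\emph{No case.} Let $S$ be a CountSketch with $m$ rows and positions $p$. If
$p(r_i)=p(r_j)$ for some $i\ne j$, then columns $i$ and $j$ of $SA$ are linearly
dependent. So $SAy=0$ for a unit vector $y$ supported on $\{i,j\}$. Every
$\hat A$ with rows in $\row(SA)$ has $\hat Ay=0$, and hence
$\cost(S,A)\ge\norm{Ay}^2=L^2$. It therefore suffices to bound the probability
that $p(r_1),\dots,p(r_k)$ are distinct.

For $c\in[m]$, let $F_{u,c}(x)=\Pr_l[p(u,x,l)=c]$. For an edge $e=(u,w)$, let
$f_{e,c}:\Omega^{R_2}\to[0,1]$ be $F_{u,c}$ composed with the map in step 3. Let
$f_{w,c}=\E[f_{e,c}\mid w]$. The edges and tags are independent given $w$, so
\[
\Pr\big[p(r_i)=c_i\text{ for all }i\mid w\big]
=\E\prod_{i=1}^kf_{w,c_i}(\omega_i).
\]
Call $w$ \emph{influential} if $\Inf_b^{\le D}(f_{w,c})\ge\tau$ for some $b$ and
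$c$. Suppose that $w$ is not influential. By Theorem~\ref{thm:mossel}, the
conditional probability that the positions are distinct is at most
\begin{equation}\label{eq:maclaurin}
m^k\zeta+\sum_{c_1,\dots,c_k\text{ distinct}}\ \prod_{i=1}^k\E f_{w,c_i}
\le\frac\eta3+\prod_{i=1}^{k-1}\Big(1-\frac im\Big).
\end{equation}
Here we used $\sum_c\E f_{w,c}=1$ and Maclaurin's inequality.

It remains to show that few vertices are influential. The Efron--Stein component
of $f_{e,c}$ on a set $T'$ is the orthogonal sum of the components of $F_{u,c}$
on the sets $T$ with $\pi_e(T)=T'$. These sets have $|T|\le2|T'|$. Hence
\begin{equation}\label{eq:inf}
\Inf_b^{\le D}(f_{e,c})\le\sum_{a\in\pi_e^{-1}(b)}\Inf_a^{\le2D}(F_{u,c}).
\end{equation}
Give each influential $w$ a label $b$ that witnesses this property for some $c$.
Give each $u$ a random label, equal to $a$ with probability at least
$\sum_{c'}\Inf_a^{\le2D}(F_{u,c'})/(2Dm)$. This is possible because these numbers
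sum to at most $1$. For an influential $w$, convexity gives
$\E[\Inf_b^{\le D}(f_{e,c})\mid w]\ge\tau$. By~\eqref{eq:inf}, a random edge at
$w$ is then satisfied with probability at least $\tau/(2Dm)$. The game has value
at most $\delta$, so
\[
\Pr[w\text{ is influential}]\le2Dm\delta/\tau\le\eta/3
\]
when $\delta$ is small. Together with~\eqref{eq:maclaurin}, this proves the No
case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rows}]
Let $m=\lfloor(k^2+k/\eps)/64\rfloor$, which we may assume is positive. Sketches
with fewer rows can be padded with zero rows.

If $k^2\ge k/\eps$, then $m\le k^2/32$. Apply Theorem~\ref{thm:birthday} with
$L=2$ and $\eta=1/4$. The product in that theorem is at most
$e^{-k(k-1)/(2m)}\le e^{-8}$, so the No case follows.

Otherwise $m\le k/(32\eps)$. Use the training set from the proof of
Theorem~\ref{thm:main}, with $\Sigma_t$, $t=160m^2$ and $\eta=\eps/8$. In the Yes
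case, $k+1$ rows are exact on every input. In the No case,
Lemma~\ref{lem:spike}(c) gives $\err(G,\Sigma_t)\ge2\eps$ with probability at
least $3/4$. By Lemma~\ref{lem:transfer} and Markov's inequality, every $S$ with
$m$ rows has $\Pr[\err(S,A)\le\eps]\le\frac14+\frac18<\frac12$.
\end{proof}

\end{document}
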